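# On Restarting Nesterov's Method in Stochastic Settings: Optimal Acceleration with the Stability of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesterov's accelerated gradient method can diverge when run with mini-batches, even on strongly convex quadratics with a common minimizer. Adaptive restarts have been proposed as a possible remedy. We prove that three standard restart tests fail, and we give a rule that succeeds. The rule stores one scalar and has no parameter besides the step-size. Like a Polyak step-size, it uses the losses at the solution, which are zero for a model that fits its data. For every order of the mini-batches, the momentum step never increases the distance to the solution. With independent mini-batches and interpolation, the same method needs $O((\sqrt{L/\mu}+\rho/\mu)\log(1/\epsilon))$ iterations, where $\rho$ measures the gradient noise. This is optimal, and it requires neither knowing $\mu$ nor tuning the momentum to the noise. We also treat convex objectives and problems without interpolation, and we show that no deterministic momentum rule based on gradients alone is both monotone in this sense and accelerated.

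## 1. Introduction

Training a model usually means solving a finite-sum problem,

$$\operatorname*{minimize}_{x\in\mathbb R^d}\quad f(x)=\frac1n\sum_{i=1}^n f_i(x),$$

by combining mini-batch gradients with momentum. Starting from $x_{-1}=x_0$, the *accelerated stochastic gradient* (ASG) method iterates

$$y_{k+1}=x_k+\theta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_{k+1}-\alpha g_{k+1},\tag{1}$$

where $g_{k+1}$ is a mini-batch gradient at $y_{k+1}$. Taking $\theta_k=0$ gives *stochastic gradient descent* (SGD). For an $L$-smooth, $\mu$-strongly convex objective with condition number $Q=L/\mu$, the textbook momentum is $\theta_k=(\sqrt Q-1)/(\sqrt Q+1)$.

Assran and Rabbat (2020) showed that ASG with this momentum can diverge on finite sums where SGD converges in every order. The parameters for which they could guarantee convergence give no acceleration. They suggested that adaptive restarts might protect the method from inconsistent mini-batches. This paper asks whether a restart rule can supply the stability of SGD without giving up any acceleration, and it shows that one can.

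### 1.1 Previous Work with Deterministic Gradients

With exact gradients, Nesterov's method needs $O(\sqrt Q\log(1/\epsilon))$ iterations, which is optimal (Nemirovski and Yudin, 1983; Nesterov, 2004). The gradient and function tests of O'Donoghue and Candès (2015) and the speed test of Su et al. (2016) are common ways to avoid estimating $\mu$. Their guarantees are limited. For example, the gradient test may never fire (Bao et al., 2026).

If the optimal value is known, restarting whenever the optimality gap has shrunk by a fixed factor gives the optimal rate (Necoara et al., 2019; Roulet and d'Aspremont, 2020). This uses exact function values. Barré et al. (2020) set the momentum from the optimality gap and prove a $Q^{3/4}$ dependence. Maier et al. (2023) set the damping from the total energy and obtain near-optimal convex rates.

Several of our ingredients have precedents. The distance identity (4) below underlies the analysis of inertial methods by Alvarez and Attouch (2001). Karoni et al. (2023) drive friction by kinetic energy, and Fu and Wibisono (2025) reset the velocity at random times with a tuned frequency.

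### 1.2 Previous Work with Stochastic Gradients

Woodworth and Srebro (2021) obtain optimal mini-batch rates under interpolation, and Ilandarideva et al. (2023) treat general state-dependent noise. Their methods are tuned using the problem constants. So are the methods for strong growth (Vaswani et al., 2019) and for least squares (Jain et al., 2018; Liu and Belkin, 2020), which can be faster on those special classes. Rodomanov et al. (2024) adapt to the noise on convex problems given the diameter of the domain. Kreisler et al. (2024) avoid the diameter at the cost of logarithmic factors and a bound on the noise.

Stochastic Polyak methods use loss values as we do (Loizou et al., 2021; Schaipp et al., 2024; Oikonomou and Loizou, 2025; Gower et al., 2025). Several include momentum, but their rates are not accelerated. For linear systems, Zeng et al. (2024) choose the momentum to minimize the distance to the solution.

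Restart schedules for stochastic methods are studied by Wang et al. (2022) and Elhishi et al. (2026). Wu (2026) gives contraction conditions for ASG with constant parameters. We are not aware of an earlier method that is accelerated and also moves closer to the solution at every step in every order.

### 1.3 Contributions

We introduce a one-scalar rule for choosing $\theta_k$ and call the resulting method *governed* ASG. It has two properties.

1. **Stability in every order.** The momentum step never increases the distance to the solution (Theorem 1). The finite-sum bound that Assran and Rabbat prove for SGD therefore holds for governed ASG with the same constants.
2. **Optimal acceleration.** With independent mini-batches, a single run satisfies a whole family of bounds, ranging from that of SGD to the fully accelerated one (Theorems 4 and 5). Under interpolation the best of them is optimal up to constants. The rule does not use $\mu$, the noise level, the initial distance or the horizon.

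Two impossibility results complement these guarantees. A deterministic rule that sees only gradients cannot combine the first property with acceleration (Theorem 2). The gradient, function and speed tests do not even prevent divergence under independent sampling (Theorem 3).

We have not optimized numerical constants.

## 2. Preliminaries and Analysis Framework

Throughout, each $f_i$ is convex and differentiable, and $f$ is $L$-smooth with a minimizer $x^\star$. We normalize the losses so that

$$f_i(x^\star)=0\quad\text{for all } i.$$

*Interpolation* means that $x^\star$ minimizes every $f_i$. For nonnegative losses with zero training error, both interpolation and the normalization are automatic. In general, the normalization amounts to knowing the values $f_i(x^\star)$, as in Gower et al. (2025). Section 4.3 replaces these values by lower bounds.

The closed convex set $X^\star=\{x: f_i(x)\le0\text{ for all }i\}$ contains $x^\star$ and consists of minimizers of $f$. Write

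$$r_k=\operatorname{dist}(x_k,X^\star),\qquad D=r_0,\qquad v_k=x_k-x_{k-1}.$$

Let $\ell_{k+1}$ be the mini-batch loss at $y_{k+1}$, and put

$$p_{k+1}=\alpha\ell_{k+1}-\tfrac12\alpha^2\|g_{k+1}\|^2 .$$

**The rule.** Governed ASG is (1) together with a scalar $S_k$, where $S_0=0$ and

$$\beta_k=\begin{cases}1-\|v_k\|^2/S_k&\text{if }S_k>\|v_k\|^2,\\ 0&\text{otherwise,}\end{cases}\tag{2}$$

$$S_{k+1}=\theta_k\big(S_k-\|v_k\|^2\big)+p_{k+1}.\tag{3}$$

The momentum $\theta_k$ can be chosen in either of two ways, and all our guarantees cover both.

* *Soft restarts:* $\theta_k=\beta_k$. Then (3) reads $S_{k+1}=\beta_k^2S_k+p_{k+1}$.
* *Hard restarts:* $\theta_k=1$ with probability $\beta_k$, and $\theta_k=0$ otherwise.

Each iteration uses one mini-batch loss and its gradient.

**Distance.** For any point $z$, let $\Delta_k(z)=\|x_{k-1}-z\|^2-\|x_k-z\|^2$. Expanding the square gives

$$\|y_{k+1}-z\|^2=\|x_k-z\|^2-\theta_k\Delta_k(z)+\theta_k(1+\theta_k)\|v_k\|^2.\tag{4}$$

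If $z\in X^\star$, convexity gives $\langle g_{k+1},y_{k+1}-z\rangle\ge\ell_{k+1}$, so

$$\|x_{k+1}-z\|^2\le\|y_{k+1}-z\|^2-2p_{k+1}.\tag{5}$$

**Energy.** Define $\mathcal E_k=2\alpha f(x_k)+\|v_k\|^2$, and abbreviate $y=y_{k+1}$, $g=g_{k+1}$ and $u=\theta_kv_k$. Smoothness and convexity give

$$f(x_{k+1})\le f(x_k)+\langle\nabla f(y),u-\alpha g\rangle+\tfrac12L\alpha^2\|g\|^2,$$

and $v_{k+1}=u-\alpha g$. If $g$ is unbiased with variance $V(y)$, averaging over the mini-batch yields

$$\mathbb E\,\mathcal E_{k+1}\le\mathcal E_k-(1-\theta_k^2)\|v_k\|^2-(1-\alpha L)\alpha^2\|\nabla f(y)\|^2+(1+\alpha L)\alpha^2V(y).\tag{6}$$

Relations (4)–(6) hold for any choice of $\theta_k\in[0,1]$.

## 3. The Arbitrary-Order Setting

In this section the mini-batches may be cyclic, reshuffled, or chosen by an adversary who watches the iterates.

### 3.1 Momentum Never Increases the Distance

**Theorem 1.** *Run governed ASG with any $\alpha>0$ and any sequence of mini-batches. For all $k\ge0$ and all $z\in X^\star$,*

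$$\|y_{k+1}-z\|\le\|x_k-z\|\tag{7}$$

*and*

$$\Delta_{k+1}(z)\ge2S_{k+1}\ge2p_{k+1}.\tag{8}$$

*Proof.* We have $\Delta_0(z)=0=2S_0$. Suppose $\Delta_k(z)\ge2S_k$. Since $\theta_k\le1$, (4) gives

$$\|y_{k+1}-z\|^2\le\|x_k-z\|^2-2\theta_k\big(S_k-\|v_k\|^2\big).$$

By (2), $\theta_k(S_k-\|v_k\|^2)\ge0$. This proves (7) and $S_{k+1}\ge p_{k+1}$. Combining the display with (5) gives $\Delta_{k+1}(z)\ge2S_{k+1}$, which completes the induction. ∎

Thus $2S_k$ is a computable lower bound on the progress made in the last step.

**Corollary 1.1.** *Suppose each $f_i$ is $L_{\max}$-smooth.*

*(a) Under interpolation and with $\alpha\le1/(2L_{\max})$, the distance from $x_k$ to each point of $X^\star$ is nonincreasing, and $\sum_{k\ge1}\ell_k\le D^2/\alpha$.*

*(b) Suppose each $f_i$ is $\mu$-strongly convex and $\alpha\le2/(\mu+L_{\max})$. If every mini-batch gives each index expected weight $1/n$, with arbitrary dependence between iterations, then*

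$$\mathbb E\|x_k-x^\star\|\le(1-\alpha\mu)^k\|x_0-x^\star\|+\frac1{\mu n}\sum_{i=1}^n\|\nabla f_i(x^\star)\|.$$

*Under interpolation this holds for every order, without the expectation.*

*Proof.* For (a), $\|g_k\|^2\le2L_{\max}\ell_k$ gives $2p_k\ge\alpha\ell_k\ge0$. Now sum (8). For (b), a gradient step is a $(1-\alpha\mu)$-contraction. By (7),

$$\|x_{k+1}-x^\star\|\le(1-\alpha\mu)\|x_k-x^\star\|+\alpha\|g^\star_{k+1}\|,$$

where $g^\star_{k+1}$ is the mini-batch gradient at $x^\star$. Unroll this and take expectations. ∎

In particular, governed ASG with $\alpha=1/L_{\max}$ converges linearly on the divergent examples of Assran and Rabbat.

### 3.2 Loss Values Are Necessary

**Theorem 2.** *Let $\alpha=1/(2L)$, and let a deterministic rule choose $\theta_k\in[0,1]$ from past iterates and gradients only. Suppose it guarantees (7) for every interpolating sum of convex $L$-smooth functions, in every order. Then for every $\mu\le L/2$ and every $k\le Q/40$ there is an $L$-smooth, $\mu$-strongly convex quadratic on which, with exact gradients, $\|x_k-x^\star\|\ge\frac12\|x_0-x^\star\|$.*

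The proof is in Appendix A.

## 4. The Independent-Sampling Setting

From now on each mini-batch is drawn independently of the past and gives each index expected weight $1/n$.

### 4.1 An Impossibility Result for the Standard Tests

Consider ASG with constant momentum, where the momentum of the next step is set to zero whenever a test fires. With $f_i$ the function just sampled, the tests are:

* *gradient:* $\langle g_{k+1},v_{k+1}\rangle>0$;
* *function:* $f_i(x_{k+1})>f_i(x_k)$;
* *speed:* $\|v_{k+1}\|<\|v_k\|$.

**Theorem 3.** *For any $\alpha,L>0$ there exist $\mu>0$, $n$, and $L$-smooth, $\mu$-strongly convex quadratics $f_1,\dots,f_n$ on $\mathbb R^2$, all minimized at $0$, with the following property. Run ASG from $x_0=(1,0)$ with momentum $\beta=(\sqrt Q-1)/(\sqrt Q+1)$, one uniform sample per step, and any of the three tests. Then $\mathbb E\|x_{4nj}\|\ge2^j$ for all $j\ge0$.*

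*Proof.* Rescale the functions so that $\alpha=1$. Set $c=\min\{L,1\}/8$, $G=2e^9$ and $\tau=c/(G+3)$, and fix an integer $n>8/\tau+1$. Let $\nu>0$ be small and put $\mu=\nu^3$. Writing $x=(\xi,\eta)$, define

$$f_1=\tfrac c2(\xi-\eta)^2+\tfrac\mu2\|x\|^2,\qquad f_2=\tfrac c2(\xi+\tau\eta)^2+\tfrac\mu2\|x\|^2,\qquad f_i=\tfrac\mu2\xi^2+\tfrac\nu2\eta^2\quad(i\ge3).$$

Split time into blocks of $4n$ steps. Call a block *typical* if $f_1$ and $f_2$ are each drawn exactly once, $f_1$ among steps $1,\dots,n$ and $f_2$ among steps $2n+1,\dots,3n$. This has probability $(1-2/n)^{4n-2}\ge e^{-9}$.

Call a state *good* if $|\eta|\le c|\xi|/2$ and $\|v\|\le\sqrt\nu\,|\xi|$. We show that, for small $\nu$, a typical block takes a good state to a good state and multiplies $|\xi|$ by at least $G$. The initial state is good and the blocks are independent, so the theorem follows.

By homogeneity, start at $(1,s)$ with $|s|\le c/2$. Over one block the iterates are bounded independently of $\nu$. All $o(1)$ terms below are therefore uniform as $\nu\to0$, and we describe positions and steps up to such terms.

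A sample with $i\ge3$ has gradient $O(\nu)$, and $1-\beta=O(\nu^{3/2})$. Such a step repeats the previous step if momentum is on, and otherwise leaves the iterate in place. Suppose momentum is on and the step changes $\eta$ to $\eta^+$. The quantities whose positivity triggers the gradient, function and speed tests are, respectively,

$$\nu\big[\eta^+(\eta^+-\eta)+o(1)\big],\qquad \tfrac\nu2\big[(\eta^+)^2-\eta^2+o(1)\big],\qquad 2\nu\big[\eta^+(\eta^+-\eta)+o(1)\big],$$

where the last is $\|v_k\|^2-\|v_{k+1}\|^2$. All three tests fire if $\eta(\eta^+-\eta)$ is positive and bounded away from zero. None fires if $\eta^+(\eta^+-\eta)$ is negative and bounded away from zero.

The iterate rests until $f_1$ is drawn. It then moves by $(-h,h)$, where $h=c(1-s)\in[15c/16,17c/16]$. This is a descent step for $f_1$ taken from rest, so no test fires. The next step repeats the move and triggers a restart, since $s+h\ge c/4$. The iterate then rests at

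$$(a,b)=(1-2h,\ s+2h),\qquad a\in[\tfrac12,1],\quad b\in[c,3c].$$

When $f_2$ is drawn, the iterate moves by $-h'(1,\tau)$, where $h'=c(a+\tau b)\in[c/2,2c]$. Again no test fires. The move is repeated as long as $\eta^+\ge h'\tau/2$, and a restart occurs at the latest on the first step with $\eta\le-h'\tau/2$. If $t$ is the number of moves, then

$$|b-th'\tau|\le\tfrac52h'\tau\le\tau .$$

Hence $t\le8/\tau$, so the restart occurs before the last step of the block. Also $th'\ge c/\tau-1=G+2$. The block ends with $\xi\le-(G+1)+o(1)$, $|\eta|\le\tau+o(1)$ and $\|v\|=O(\nu)$. For small $\nu$ this state is good and has $|\xi|\ge G$. ∎

The tests fail because the sampled loss decreases throughout the long overshoot. They react when the iterate climbs or slows down, and here it does neither until it is far from the solution.

### 4.2 Accelerated Rates

Assume that the variance of the mini-batch gradient satisfies

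$$V(x)\le2\rho f(x)+\sigma^2\quad\text{for all }x.\tag{9}$$

This holds for every smooth convex finite sum (Gower et al., 2019). For $m$ independent samples of $L_{\max}$-smooth functions, one can take $\rho=L_{\max}/m$ and $\sigma=0$ under interpolation. In general one can take $\rho=2L_{\max}/m$ and $\sigma^2=\frac2{mn}\sum_i\|\nabla f_i(x^\star)\|^2$. The best constants in (9) may be much smaller, and our bounds hold for them too.

We require

$$\alpha\le\frac1{2L+10\rho},\tag{10}$$

which is the usual condition for SGD up to a constant factor. When $\rho\le L$, the choice $\alpha=1/(12L)$ satisfies it whatever the value of $\rho$. Define

$$K_{\max}=\max\Big\{2,\frac1{24\alpha\rho}\Big\},\qquad W_k^K=r_k^2+K^2\mathcal E_k-\tfrac K2S_k .$$

**Lemma 1.** *Assume (9) and (10). For every finite $K\in[2,K_{\max}]$ and every $k\ge0$,*

$$W_k^K\ge\tfrac12\big(r_k^2+K^2\mathcal E_k\big),\qquad \mathbb E S_k\ge-\tfrac12\alpha^2\sigma^2,\tag{11}$$

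$$\mathbb E W_{k+1}^K\le\mathbb E W_k^K-\tfrac K{32}\,\mathbb E\,\mathcal E_k+2K^2\alpha^2\sigma^2.\tag{12}$$

The proof is in Appendix B. The parameter $K$ plays the role of a momentum time scale $1/(1-\theta)$, but it appears only in the analysis.

One rule can serve every $K$ for the following reason. In one step the squared distance falls by about $S_k$, while braking removes about $\|v_k\|^4/S_k$ of the energy. For every $K$,

$$S_k+K^2\|v_k\|^4/S_k\ge2K\|v_k\|^2 .$$

The term $-\frac K2S_k$ in $W_k^K$ then converts part of this gain into a gain proportional to $K$ times the loss. No concentration of the mini-batch losses is needed.

**Theorem 4.** *Assume (9) and (10), and suppose $f(x)\ge\frac\mu2\operatorname{dist}(x,X^\star)^2$ for all $x$, where $0<\mu\le L$. Then for all $k\ge0$ and all $K$ with $2\le K\le\min\{K_{\max},\sqrt{2/(\alpha\mu)}\}$, governed ASG satisfies*

$$\mathbb E\,r_k^2\le\frac{12f(x_0)}\mu\Big(1-\frac{K\alpha\mu}{96}\Big)^k+\frac{400K\alpha\sigma^2}\mu.\tag{13}$$

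Theorem 4 is proved in Appendix C. Its growth condition covers strongly convex objectives and overparameterized least squares. Taking $K=2$ gives the usual bound for SGD up to constants, while larger $K$ gives a faster rate and a larger neighborhood. Since (13) holds for all these $K$ at once, the method has the accelerated transient and still ends in a neighborhood of the same order as that of SGD.

**Corollary 4.1.** *If $\sigma=0$ and $\alpha$ is within a constant factor of the bound (10), then $\mathbb E\,r_k^2\le\epsilon$ after*

$$O\Big(\Big(\sqrt Q+\frac\rho\mu\Big)\log\frac{12f(x_0)}{\mu\epsilon}\Big)$$

*iterations.*

*Proof.* The largest permitted $K$ satisfies $1/(K\alpha\mu)\le1/\sqrt{2\alpha\mu}+24\rho/\mu=O(\sqrt Q+\rho/\mu)$. ∎

Both terms are necessary. The classical $\sqrt Q$ lower bound holds even when the optimal value is known. For the second term, take $f_1(x)=\frac12L_{\max}(x-x^\star)^2$ with $x^\star=\pm D$, and $f_2=\dots=f_n=0$. Here $\rho/\mu=n/m$. With probability $(1-1/n)^{mk}$, an algorithm sees only zero functions in $k$ iterations. For one of the two signs its mean squared error is therefore at least $(1-1/n)^{mk}D^2$.

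The same method, unchanged, handles objectives with no growth condition.

**Theorem 5.** *Assume (9) and (10), and let $\bar x_N=\frac1N\sum_{k=N}^{2N-1}x_k$. There is an absolute constant $C$ such that, for all $N\ge1$,*

$$\mathbb E f(\bar x_N)\le C\Big(\frac{D^2}{\alpha N^2}+\frac{\rho D^2}N+\frac{\sigma D}{\sqrt N}+\alpha\sigma^2\Big).$$

The proof is in Appendix C. For $\alpha$ of order $1/(L+\rho)$, the first three terms are the optimal rate of tuned accelerated methods (Woodworth and Srebro, 2021; Ilandarideva et al., 2023). The last term is the error floor of SGD at the same step-size, and it vanishes under interpolation.

### 4.3 Inexact Reference Losses

Suppose the method observes $f_i+\delta_i$ in place of $f_i$, where the offsets $\delta_i\ge0$ are unknown and have mean $\delta$. This is what happens when raw nonnegative losses are used without interpolation. In that case $\delta$ is the optimal training loss.

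**Theorem 6.** *In the setting of Theorem 4, use the observed losses in (3), and replace $\beta_k$ by $\min\{\beta_k,\,1-\frac14\sqrt{\alpha\mu}\}$. Then (13) holds with the additional term*

$$\frac{3500\,\delta}{K\mu\sqrt{\alpha\mu}}$$

*on the right-hand side.*

The proof is in Appendix D. This variant uses $\mu$ to cap the momentum, as the textbook method does. Its rate is unchanged, and at full acceleration the additional term is $O(\delta/\mu)$.

## 5. Conclusions

Adaptive restarts can remove the divergence of Nesterov's method on finite sums at only a constant-factor cost in iteration complexity. The standard tests do not achieve this. Comparing the squared velocity with the progress certified by past losses does, and it also removes the need to tune the momentum.

We prove stability for every order but acceleration only for independent sampling. Whether the rule accelerates under random reshuffling is open. It would also be useful to learn the step-size and the reference losses during the run, and to evaluate the rule experimentally, which we have not done.

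## Appendix A. Proof of Theorem 2

Let $H$ be a symmetric tridiagonal matrix of size $k+1$ with nonzero off-diagonal entries and spectrum in $[\mu,2\mu]$. Take $x_0=0$, $x^\star=H^{-1}e_1$ and $f(x)=\frac12(x-x^\star)^\top H(x-x^\star)$. Then $f(x_0)\le\mu D^2$.

By induction, the last nonzero coordinate of each of $g_j$, $x_j$ and $y_{j+1}$ is the $j$th. Hence $g_1,\dots,g_k$ are linearly independent, and there is a point $z$ with

$$\langle g_j,y_j-z\rangle=\|g_j\|^2/L,\qquad j=1,\dots,k.$$

The functions $h_j(x)=\frac L2\langle g_j,x-z\rangle^2/\|g_j\|^2$ are convex, $L$-smooth and minimized at $z$, and $\nabla h_j(y_j)=g_j$. The rule therefore produces the same trajectory when given $h_1,\dots,h_k$ in this order. Its guarantee (7) thus applies to $z$.

Each gradient step lowers the squared distance to $z$ by $(2\alpha/L-\alpha^2)\|g_j\|^2=3\alpha^2\|g_j\|^2$. So $\Delta_j(z)\ge0$ for $j\le k$, and (4) gives

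$$\Delta_{j+1}(z)\le\Delta_j(z)-2\|\theta_jv_j\|^2+3\alpha^2\|g_{j+1}\|^2 .$$

Let $\Gamma=\sum_{j=1}^k\alpha^2\|g_j\|^2$. Summing the last display gives $2\sum_{j<k}\|\theta_jv_j\|^2\le3\Gamma$. Summing (6) with $V=0$ gives $\Gamma\le4\alpha f(x_0)$. Since $v_{j+1}=\theta_jv_j-\alpha g_{j+1}$,

$$\sum_{j=1}^k\|v_j\|^2\le5\Gamma\le\frac{10D^2}Q .$$

By the Cauchy–Schwarz inequality, $\|x_k-x_0\|^2\le10kD^2/Q\le D^2/4$. ∎

## Appendix B. Proof of Lemma 1

Let $z$ be the projection of $x_k$ onto $X^\star$. Applying Theorem 1 to steps $k$ and $k+1$ gives

$$2S_k\le2r_k\|v_k\|+\|v_k\|^2,\qquad r_{k+1}^2\le r_k^2-2S_{k+1}.\tag{14}$$

Since $K\ge2$, the first inequality implies $\frac K2S_k\le\frac12r_k^2+\frac14K^2\|v_k\|^2$. This proves the first part of (11).

Let $\mathbb E_k$ denote expectation over $\theta_k$ and the next mini-batch, given the past. Write $S=S_k$, $v=v_k$, $\beta=\beta_k$ and $F=\mathbb E_kf(y_{k+1})$. From $\|\nabla f\|^2\le2Lf$, (9) and (10),

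$$\mathbb E_kp_{k+1}\ge\alpha F-\alpha^2(L+\rho)F-\tfrac12\alpha^2\sigma^2\ge\tfrac12\alpha F-\tfrac12\alpha^2\sigma^2.\tag{15}$$

Since $S_{k+1}\ge p_{k+1}$ and $S_0=0$, the second part of (11) follows.

Next, $\mathbb E_k\theta_k^2\le\beta$ and $\alpha L\le\frac12$, so (6) gives

$$\mathbb E_k\mathcal E_{k+1}\le\mathcal E_k-(1-\beta)\|v\|^2+3\alpha^2\rho F+\tfrac32\alpha^2\sigma^2.\tag{16}$$

By (14),

$$W_{k+1}^K-W_k^K\le-\big(2+\tfrac K2\big)S_{k+1}+\tfrac K2S+K^2(\mathcal E_{k+1}-\mathcal E_k).$$

Substituting (3), (15) and (16), we obtain

$$\mathbb E_kW_{k+1}^K-W_k^K\le T-\Big(1+\frac K4-3K^2\alpha\rho\Big)\alpha F+\Big(1+\frac K4+\frac{3K^2}2\Big)\alpha^2\sigma^2,\tag{17}$$

where

$$T=-\big(2+\tfrac K2\big)\beta\big(S-\|v\|^2\big)+\tfrac K2S-K^2(1-\beta)\|v\|^2 .$$

We claim that

$$T\le-\tfrac K2\|v\|^2.\tag{18}$$

If $S\le\|v\|^2$, then $\beta=0$ and $T\le(\frac K2-K^2)\|v\|^2$, which suffices.

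Otherwise $S>0$ and $\|v\|^2=(1-\beta)S$. With $t=K(1-\beta)$,

$$T+\tfrac K2\|v\|^2=-S\big(2\beta^2+t^2-t-\tfrac12t\beta\big).$$

Since $K\ge2$, we have $1\le\beta+t/2$, and hence $t\le t\beta+t^2/2$. The bracket is therefore at least $2\beta^2-\frac32t\beta+\frac12t^2$. This quadratic form has negative discriminant, so it is nonnegative. This proves (18).

The first bracket in (17) is at least $K/8$. For $K=2$ this follows from $\alpha\rho\le1/10$, and for $K>2$ it follows from $K\alpha\rho\le1/24$. The second bracket is at most $2K^2$. Thus

$$\mathbb E_kW_{k+1}^K\le W_k^K-\tfrac K2\|v\|^2-\tfrac K8\alpha F+2K^2\alpha^2\sigma^2 .$$

Finally, $\|x_k-y_{k+1}\|\le\|v\|$, so smoothness gives

$$f(x_k)\le f(y_{k+1})+\|\nabla f(y_{k+1})\|\,\|v\|+\tfrac L2\|v\|^2\le2f(y_{k+1})+L\|v\|^2 .$$

Hence $\mathcal E_k\le4\alpha F+2\|v\|^2$, and (12) follows. ∎

## Appendix C. Proofs of Theorems 4 and 5

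Write $e_k=\mathbb E\,\mathcal E_k$.

**Proof of Theorem 4.** Let $w_k=\mathbb EW_k^K$ and $\omega=K\alpha\mu/96$. The growth condition gives $r_k^2\le\mathcal E_k/(\alpha\mu)$. Together with $K^2\le2/(\alpha\mu)$ and (11), this yields

$$w_k\le\frac{3e_k}{\alpha\mu}+\frac K4\alpha^2\sigma^2,\qquad w_0\le\frac{6f(x_0)}\mu .$$

Therefore $\frac K{32}e_k\ge\omega w_k-\frac{\omega K}4\alpha^2\sigma^2$. Since $\alpha\mu\le\frac12$, we have $\omega K/4\le K^2/768$, and (12) gives

$$w_{k+1}\le(1-\omega)w_k+2.01\,K^2\alpha^2\sigma^2 .$$

Unrolling gives $w_k\le(1-\omega)^kw_0+200K\alpha\sigma^2/\mu$. By (11), $\mathbb E\,r_k^2\le2w_k$. ∎

**Proof of Theorem 5.** Fix $K$ with $2\le K\le\min\{K_{\max},2+N/128\}$. Let $K_k=\min\{K,2+k/128\}$ and $w_k=\mathbb EW_k^{K_k}$.

By (11), replacing $K_k$ by $K_{k+1}$ increases $\mathbb EW_{k+1}$ by at most $\frac1{64}K_{k+1}e_{k+1}+\frac1{512}\alpha^2\sigma^2$. Hence (12) gives

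$$w_{k+1}\le w_k-\frac{K_k}{32}e_k+\frac{K_{k+1}}{64}e_{k+1}+3K^2\alpha^2\sigma^2 .$$

Sum over $0\le k<2N$. We have $w_{2N}\ge K_{2N}e_{2N}/64$ by (11), and $w_0=D^2+8\alpha f(x_0)\le3D^2$. Therefore

$$\frac1{64}\sum_{k=0}^{2N-1}K_ke_k\le3D^2+6NK^2\alpha^2\sigma^2 .$$

For $k\ge N$ we have $K_k=K$, and $e_k\ge2\alpha\,\mathbb Ef(x_k)$ always holds. By Jensen's inequality,

$$\mathbb Ef(\bar x_N)\le\frac{96D^2}{\alpha NK}+192K\alpha\sigma^2 .$$

The theorem follows by choosing

$$K=\max\Big\{2,\ \min\Big\{\frac N{128},\ \frac1{24\alpha\rho},\ \frac D{\alpha\sigma\sqrt N}\Big\}\Big\},$$

where a fraction with denominator zero is read as $+\infty$. ∎

## Appendix D. Proof of Theorem 6

Let $\gamma=\frac14\sqrt{\alpha\mu}$, so that $\gamma\le\frac14$ and $K\gamma\le\frac12$. Define $Z_0=0$ and

$$Z_{k+1}=\theta_kZ_k+\alpha\hat\delta_{k+1},$$

where $\hat\delta_{k+1}\ge0$ is the mean offset in the sampled mini-batch. The cap gives $\mathbb E_kZ_{k+1}\le(1-\gamma)Z_k+\alpha\delta$.

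The induction in Theorem 1 now gives $\Delta_k(z)\ge2(S_k-Z_k)$. So (14) holds with $S-Z$ in place of $S$. The offsets only increase $p_{k+1}$, so (15) and the second part of (11) remain valid. Inequality (16) holds with the capped $\beta$.

Inequality (18) needs checking only when the cap is active. Then $\beta=1-\gamma$ and $\|v\|^2<\gamma S$, so $\beta(S-\|v\|^2)\ge(1-2\gamma)S$ and

$$T+\tfrac K2\|v\|^2\le S\big(-2(1-2\gamma)+\tfrac32K\gamma\big)\le0 .$$

Consequently (12) holds with the extra term $2\,\mathbb EZ_{k+1}$ on the right.

Let $\lambda=4/\gamma$ and $\tilde w_k=\mathbb E[W_k^K+\lambda Z_k]$. Since $\lambda\ge K/2$, the modified (14) gives $\mathbb E\,r_k^2\le2\tilde w_k$. With $\omega=K\alpha\mu/96$ we have $\omega\lambda\le2$, and therefore

$$(\lambda+2)\,\mathbb E_kZ_{k+1}\le(\lambda-2)Z_k+(\lambda+2)\alpha\delta\le(1-\omega)\lambda Z_k+\frac{18\alpha\delta}{\sqrt{\alpha\mu}} .$$

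The proof of Theorem 4 now gives

$$\tilde w_{k+1}\le(1-\omega)\tilde w_k+2.01\,K^2\alpha^2\sigma^2+\frac{18\alpha\delta}{\sqrt{\alpha\mu}} .$$

After unrolling, the last term contributes at most $3456\,\delta/(K\mu\sqrt{\alpha\mu})$ to $2\tilde w_k$. ∎
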